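\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\env}{env}

\title{The Limits of Bias and Variance Reduction\\ in Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Prospect algorithm minimizes a spectral risk of $n$ smooth convex losses at the rate familiar from empirical risk minimization, provided that the cost of shifting the data distribution is large. We prove that no algorithm can drop this condition. Let $\kappa$ be the condition number and $\delta$ the normalized inverse shift cost. For the conditional value-at-risk (CVaR) at level $1/2$, halving the initial suboptimality takes $\Omega(\min\{n^{7/8}\kappa^{1/4},\sqrt{n\delta}\})$ oracle calls when $\sqrt n\lesssim\kappa\lesssim n^{3/2}$ and $\delta\gtrsim n$. The bound holds for all randomized algorithms, including those that choose examples adaptively and use proximal oracles. It is tight up to a constant for $n+\kappa\lesssim\delta\lesssim n^{3/4}\kappa^{1/2}$. In particular, at $\kappa\asymp n$, Prospect's rate is attainable exactly when $\delta=O(n)$, and the unpenalized CVaR requires $\Omega(n^{9/8})$ calls while the average loss requires $O(n)$.
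\end{abstract}

\section{Introduction}\label{sec:intro}
Given convex, $L$-smooth losses $\ell_1,\dots,\ell_n:\R^d\to\R$, variance reduction solves the regularized empirical risk minimization (ERM) problem
\begin{align}
 \min_{w\in\R^d}\ \frac1n\sum_{i=1}^n\ell_i(w)+\frac\mu2\norm{w}^2 \label{eq:erm}
\end{align}
with $O((n+\kappa)\ln(1/\varepsilon))$ oracle calls, where $\kappa=1+L/\mu$. Thus a constant number of passes over the data halves the error whenever $\kappa\le n$. Distributionally robust learning replaces the average by a worst-case reweighting. For a \emph{spectrum} $0\le\sigma_1\le\dots\le\sigma_n$ summing to one, let $\Pcal(\sigma)$ be the convex hull of its permutations, and consider
\begin{align}
 F_\sigma(w):=\max_{q\in\Pcal(\sigma)}\Big\{q^\top\ell(w)-\nu n\norm{q-\ones_n/n}^2\Big\}+\frac\mu2\norm{w}^2. \label{eq:obj}
\end{align}
The penalty is the $\chi^2$-divergence, scaled by the \emph{shift cost} $\nu\ge0$. The leading example is the CVaR at level $k/n$, whose spectrum has $k$ entries equal to $1/k$. We take the losses to be $G$-Lipschitz and write
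\[
 \kappa_\sigma:=n\sigma_n,\qquad \delta:=G^2/(\mu\nu)\in(0,\infty].
\]

\citet{prospect} showed that their Prospect algorithm solves \eqref{eq:obj} with $O((n+\kappa\kappa_\sigma)\ln(1/\varepsilon))$ calls when $\delta=O(1)$.\footnote{This is the condition $\bar\nu\ge8nG^2/\mu$ of their appendix, where $\bar\nu=2n\nu$ for the $\chi^2$ penalty. Their main text lists the modulus of the $\chi^2$ generator as $2n$ rather than $2$. On that reading the condition is $\delta=O(n)$, the threshold identified here.} For a fixed CVaR level, this is the ERM rate. For larger $\delta$ their guarantee deteriorates polynomially, although they observe fast convergence in experiments even at $\nu=0$. One might therefore suspect that the condition on $\delta$ is an artifact. Full-batch methods support this suspicion, since linearizing the losses inside the maximum gives an oracle complexity that does not depend on $G$ or $\nu$ \citep[cf.][Sec.~2.3]{nesterov}. This paper asks: \emph{can any algorithm attain the rate $n+\kappa\kappa_\sigma$ for all shift costs, and if not, how small may the shift cost be?}

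\paragraph{Contributions.}
We prove a lower bound for general spectra (Theorem~\ref{thm:main}) that answers the first question negatively. For the CVaR at level $1/2$ with $\nu=0$, it gives $\Omega(n^{7/8}\kappa^{1/4})$ calls. This excludes the rates $n+\kappa\kappa_\sigma$ and $n+\sqrt{n\kappa\kappa_\sigma}$, and even $n+\kappa^{2-\gamma}$ for every $\gamma>0$. No span, memory or sampling restriction is placed on the algorithm. The dependence on the shift cost is tight with no logarithmic loss, and it places the threshold at $\delta\asymp n$ (Corollary~\ref{cor:cvar}). Polynomially many passes are also needed for extremiles of order $b>2$ (Corollary~\ref{cor:extremile}).

\paragraph{Related Work.}
Incremental methods for \eqref{eq:obj} include LSVRG \citep{lsvrg}, Prospect, and Drago \citep{drago}. In our normalization, Drago needs $O((n+\kappa\kappa_\sigma+n\sqrt\delta)\ln(1/\varepsilon))$ calls, and \citet{duallinear} extend it with importance sampling. Sublinear rates without a penalty are given by \citet{sorel} and \citet{hausler}. \citet{curi} and \citet{asness} sample examples according to the current dual weights. Such schemes make it important that a lower bound allow adaptive sampling.

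For ERM, \citet{ws} prove a lower bound of order $n+\sqrt{n\kappa}\ln(1/\varepsilon)$ for randomized algorithms with gradient and proximal oracles. \citet{levy} give lower bounds for the CVaR of Lipschitz losses under sampling access, which do not address variance reduction for smooth finite sums. The closest work is that of \citet{ball}, who show that the \emph{maximum} of $n$ smooth losses requires $\Omega(n(L/\varepsilon)^{1/3})$ calls on the unit ball. This is nearly tight for large $n$ \citep{ballgame}. The maximum has $\kappa_\sigma=n$, so their bound is compatible with Prospect's rate. We know of no earlier lower bound that exceeds $n+\kappa\kappa_\sigma$ polynomially for any spectrum.

Several of our tools are borrowed. Chains of maxima go back to \citet{ny}, and smoothing them by infimal convolution to \citet{gn}. Hiding directions in high dimension follows \citet{ws}, hiding links among the $n$ losses follows \citet{ball}, and masking a function by a convex ``wall'' follows \citet{bubeck}. The new ingredients are the gate and the relays described next.

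\section{Obstructing Bias and Variance Reduction}\label{sec:idea}
We first fix the oracle model. We then motivate the three components of the hard instance, taking $k=n/2$ and ignoring constants. That discussion is informal, and no proof relies on it.

\paragraph{The Oracle Model.}
An instance consists of a dimension $d$ and convex, $G$-Lipschitz, $L$-smooth losses on $\R^d$. An algorithm knows $(d,\sigma,L,G,\mu,\nu)$. In each call it chooses $i\in[n]$ and $w\in\R^d$, and requests either $(\ell_i(w),\nabla\ell_i(w))$ or $\prox_{\eta\ell_i}(w)$ for an $\eta>0$ of its choice. Its calls and its output $\hat w$ are arbitrary measurable functions of a random seed and the earlier answers. Let $w^\star$ minimize $F_\sigma$. We denote by $N_\sigma(\kappa,\delta)$ the least budget of calls with which some algorithm guarantees, on every instance,
\begin{align}
 \E F_\sigma(\hat w)-F_\sigma(w^\star)\le\tfrac12\big(F_\sigma(0)-F_\sigma(w^\star)\big). \label{eq:halve}
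\end{align}
Replacing $F_\sigma$ by $aF_\sigma(\cdot/b)$ maps $(L,G,\mu,\nu)$ to $(aL/b^2,aG/b,a\mu/b^2,a\nu)$. Hence the complexity depends on these four numbers only through $\kappa$ and $\delta$, and we may fix $G$ and $\mu$ freely.

\paragraph{Spreading a Link via Sensors.}
We want a chain of hidden variables $x_1,\dots,x_{T+1}$ in which discovering each variable costs one pass. A single loss has weight $O(1/n)$, which is too little to carry a link when $\kappa\le n$. We therefore spread link $j$ over $s$ hidden \emph{sensors}, which are losses of the form $(n/s)(\max\{x_j,0\}-y_i)$. Here $y_i$ is a public coordinate attached to example $i$. The steep linear term adds no curvature, and the CVaR acts as an exact penalty enforcing $y_i\ge x_j$. Finding a constant fraction of the sensors takes a pass. With $\mu\asymp1/T$, smoothing them requires $\kappa\gtrsim T^2n/s$.

\paragraph{Blocking Partial Progress via a Gate.}
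A few sensors can be found quickly, so $x_{j+1}$ must stay hidden until about half of them are known. Placing a constant threshold on each link would change the objective by order $T$, far more than the initial suboptimality. Our \emph{gate} instead has one allowance of $s/2$ discoveries that is shared by all links not yet passed. Its total cost is $1/2$, however long the chain is.

\paragraph{Blocking Guesses via Relays.}
A gate that read the public coordinates $y_i$ could be probed by setting them directly, without finding any sensor. So the gate reads hidden copies $z_c$, each tied to its $y_i$ by $s$ further losses called \emph{relays}. Every relay sits among $T^3$ decoys, and a wall limits one call to $O(T^2s)$ guesses of $i$. Over $nT$ calls, guessing then succeeds about $nT\cdot T^{-3}\cdot T^2s/n=s$ times, which the allowance absorbs. Relays and decoys occupy $T^4s^2$ indices. We may thus take $s\asymp\sqrt n/T^2$, which gives $\kappa\asymp T^4\sqrt n$.

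\section{The Relay Instance}\label{sec:instance}
We now define the instance for a general spectrum and state the results. Fix integers $1\le k\le m$ with $k+m\le n$. Let $\alpha$ be the mean of the $m$ smallest entries of $\sigma$, and let $\beta$ be the mean of the $k$ largest. With $\beta/0=\infty$, put
\begin{align}
 \tau:=\min\Big\{\beta/\alpha,\ \ (\kappa\beta\sqrt k)^{1/4},\ \ k^{1/4},\ \ \sqrt{\delta/n}\Big\}. \label{eq:tau}
\end{align}
Assume that $\tau\ge500$, and set
\begin{gather*}
 T=\Big\lfloor\frac{\tau}{500}\Big\rfloor,\qquad s=\Big\lfloor\frac{\sqrt k}{32T^2}\Big\rfloor,\qquad K=32T^2s,\qquad V=T+1+Ts,\qquad \mu=\theta=\frac1{32T},\\
 G=\frac9{\beta\sqrt s},\qquad H=\frac1{(\beta-\alpha)s},\qquad H'=\frac1{\beta s^2},\qquad \xi=\frac1{64\sqrt T\,(V+H)}.
\end{gather*}
These determine $L=(\kappa-1)\mu$ and $\nu=G^2/(\mu\delta)$. The budget that we rule out is $N=\lfloor10^{-4}mT\rfloor$, and we let $D=\lceil100(N+1)Vs/\xi^2\rceil$.

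\paragraph{Indices and Hidden Variables.}
Fix disjoint sets $P,U\subseteq[n]$ of sizes $m$ and $k$. Let $q^0$ equal $\alpha$ on $P$, equal $\beta$ on $U$, and carry the middle $n-m-k$ entries of $\sigma$ elsewhere. It is an average of permutations of $\sigma$, so $q^0\in\Pcal(\sigma)$.

A \emph{channel} is a pair $c\in[T]\times[s]$, and its first entry $j(c)$ is its \emph{level}. Fix $Ts^2$ disjoint \emph{cells} in $U$, each of size $T^3$, and assign $s$ cells to each channel. The \emph{secret} $\omega_c$ of a channel consists of a sensor index $i_c\in P$ and one \emph{live} index in each of its cells.

The parameter is $w=(u,v)\in\R^P\times(\R^D)^V$. Each of the $V$ hidden variables $x_1,\dots,x_{T+1}$ and $(z_c)_c$ has its own block of $v$ and an \emph{address} in $[D]$. We let $x_j(w)$ be the addressed coordinate of its block, and $z_c(w)$ be $\sqrt s$ times the addressed coordinate of its block. The public variables are $y_i(w)=\sqrt s\,u_i$ for $i\in P$. All sensor indices, live indices and addresses are drawn uniformly and independently.

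\paragraph{Instantiating the Gate, Sensors and Relays.}
For $t\in[T+1]$ and a set $Z$ of channels, call $(t,Z)$ \emph{admissible} if at most $s/2$ channels of $Z$ have level $\ge t$. The gate is
\begin{align}
 \Gamma(w)=\max_{(t,Z)\text{ admissible}}\Big\{\frac1s\sum_{c\in Z}z_c-\sum_{j\le t}x_j+(V-t-|Z|)\,\xi\norm w\Big\}. \label{eq:gate}
\end{align}
For $i\in P$, the sensor function is
\begin{align}
 A_i(w)=\max\big(\{\xi\norm w\}\cup\{x_{j(c)}:i_c=i\}\big). \label{eq:sensor}
\end{align}
Let $\avg_K(y)$ be the mean of the $K$ largest entries of $y$, and define the wall $W(w)=\xi\norm w+\max\{\avg_K(y)-\theta,0\}$. For $i$ in a cell of channel $c$, the relay function is
\begin{align}
 B_i(w)=\begin{cases}\max\{W(w),\ y_{i_c}-z_c-\theta\}&\text{if $i$ is live},\\ W(w)&\text{otherwise.}\end{cases} \label{eq:relay}
\end{align}
Put $f_i=\Gamma+HA_i$ for $i\in P$, $f_i=\Gamma+H'B_i$ for $i$ in a cell, and $f_i=\Gamma$ for all other $i$. With the Moreau envelope $\env f(w)=\min_p\{f(p)+\frac L2\norm{w-p}^2\}$, the losses are
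\begin{align}
 \ell_i=\env f_i+\lambda_i+2\nu nq^0_i,\qquad\text{where}\quad
 \lambda_i=\alpha H\sum_{i'\in P}y_{i'}-\begin{cases}Hy_i&i\in P,\\0&i\notin P.\end{cases} \label{eq:loss}
\end{align}
Only the first term of $\ell_i$ depends on the random choices. The dimension is polynomial in $n$.

\paragraph{Complexity Analysis.}
The main result is proved in Appendices~\ref{app:objective} and~\ref{app:query}. We have not optimized its constants.

\begin{theorem}\label{thm:main}
Let $\sigma$ be any spectrum, let $1\le k\le m$ with $k+m\le n$, and let $\tau$ be given by \eqref{eq:tau}. If $\tau\ge500$, then
\[
 N_\sigma(\kappa,\delta)\ \ge\ 10^{-7}\,m\,\tau .
\]
Moreover, for every algorithm with a smaller budget there is an instance on which $\E\norm{\hat w-w^\star}^2\ge\Omega(n^{-6})\norm{w^\star}^2>0$.
\end{theorem}

The second statement covers guarantees in the form proved for Prospect. If $O(n+t)$ calls always yield $\E\norm{w^{(t)}-w^\star}^2\le n^{O(1)}e^{-t/\rho}\norm{w^{(0)}-w^\star}^2$, then $n+\rho\ln n=\Omega(m\tau)$.

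To assess tightness we use the following upper bound. It is a routine combination of the threshold representation of \citet{ru} with Katyusha \citep{katyusha}, and we claim no novelty for it. It is proved, along with both corollaries, in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
For the CVaR at level $k/n<1$ and $\nu>0$, we have $N_\sigma(\kappa,\delta)=O\big(n+\sqrt{n(\kappa\kappa_\sigma+\delta)}\big)$.
\end{proposition}

\begin{corollary}\label{cor:cvar}
There is an absolute constant $C$ such that the following hold for the CVaR at level $k/n\le1/2$.
\begin{enumerate}
\item[(a)] If $C\sqrt k\le\kappa\le k^{3/2}$ and $Cn\le\delta\le\infty$, then $N_\sigma(\kappa,\delta)=\Omega\big(\min\{n(\kappa^2/k)^{1/8},\sqrt{n\delta}\}\big)$.
\item[(b)] If $\max\{Cn,\kappa\kappa_\sigma\}\le\delta\le n(\kappa^2/k)^{1/4}$, then $N_\sigma(\kappa,\delta)=\Theta(\sqrt{n\delta})$.
\item[(c)] Along any sequence of problems with $\kappa\le k$ and $\kappa^2/k\to\infty$, we have $N_\sigma(\kappa,\delta)=O(n+\kappa\kappa_\sigma)$ if and only if $\delta=O(n)$.
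\end{enumerate}
\end{corollary}

For example, take level $1/2$ and $\kappa\asymp n$, the conditioning that comes with the usual choice $\mu\asymp L/n$. The complexity is $O(n)$ for $\delta\lesssim n$. It is $\Theta(\sqrt{n\delta})$ for $n\lesssim\delta\lesssim n^{5/4}$, and $\Omega(n^{9/8})$ for all larger $\delta$.

\paragraph{Other Spectra and Penalties.}
Theorem~\ref{thm:main} needs many small weights, but they need not vanish. The $b$-extremile has $\sigma_i=(i/n)^b-((i-1)/n)^b>0$ and $\kappa_\sigma\le b$.

\begin{corollary}\label{cor:extremile}
Fix $b>2$. There is a constant $C_b$ such that the $b$-extremile with $\nu=0$ and $C_b\sqrt n\le\kappa\le n$ satisfies
\[
 N_\sigma(\kappa,\infty)=\Omega\Big(n\,(\kappa^2/n)^{\frac{b-2}{8b-7}}\Big).
\]
\end{corollary}

The bounds for $\nu=0$ also hold for any non-negative penalty that is bounded on the simplex, such as the Kullback--Leibler divergence, once $\nu$ is small enough. See the remark after Lemma~\ref{lem:high}.

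\section{Discussion}
A CVaR at a fixed level changes each example's weight by at most $O(1/n)$, yet it can be polynomially harder to minimize than the average loss. Some lower bound on the shift cost is therefore necessary for ERM-type rates, and for the $\chi^2$ penalty the right condition is $\nu\gtrsim G^2/(n\mu)$.

Several questions remain. We prove tightness only in the range of Corollary~\ref{cor:cvar}(b). At $\nu=0$ we do not show that $n^{7/8}\kappa^{1/4}$ is optimal, and the theorem says nothing when $k\gtrsim\kappa^2$. It concerns constant accuracy and carries no $\ln(1/\varepsilon)$ factor. It gives no superlinear bound for extremiles with $b\le2$, or for spectra whose entries are all comparable. Finally, the instance has $d\gg n$ and is not a generalized linear model, so such structure may allow faster methods.

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2018)]{katyusha} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{JMLR}, 2018. arXiv:1603.05953v6.
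\bibitem[Asness et~al.(2026)]{asness} W.~Asness, B.~Keith, B.~Lazarov, A.~Malandii, and S.~Uryasev. Exponential adaptive smoothing and importance sampling for optimization of the conditional value-at-risk. arXiv:2606.11515, 2026.
\bibitem[Bauschke and Combettes(2011)]{bc} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.
\bibitem[Bubeck et~al.(2019)]{bubeck} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem[Carmon and Hausler(2022)]{hausler} Y.~Carmon and D.~Hausler. Distributionally robust optimization via ball oracle acceleration. \emph{NeurIPS}, 2022.
\bibitem[Carmon et~al.(2021)]{ball} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. \emph{COLT}, 2021.
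\bibitem[Carmon et~al.(2024)]{ballgame} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. \emph{SODA}, 2024.
\bibitem[Curi et~al.(2020)]{curi} S.~Curi, K.~Y. Levy, S.~Jegelka, and A.~Krause. Adaptive sampling for stochastic risk-averse learning. \emph{NeurIPS}, 2020.
\bibitem[Ge and Jiang(2024)]{sorel} Y.~Ge and R.~Jiang. SOREL: A stochastic algorithm for spectral risks minimization. arXiv:2407.14618, 2024.
\bibitem[Guzm\'an and Nemirovski(2015)]{gn} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 2015.
\bibitem[Levy et~al.(2020)]{levy} D.~Levy, Y.~Carmon, J.~C. Duchi, and A.~Sidford. Large-scale methods for distributionally robust optimization. \emph{NeurIPS}, 2020.
\bibitem[Mehta et~al.(2022)]{lsvrg} R.~Mehta, V.~Roulet, K.~Pillutla, L.~Liu, and Z.~Harchaoui. Stochastic optimization for spectral risk measures. arXiv:2212.05149, 2022.
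\bibitem[Mehta et~al.(2023)]{prospect} R.~Mehta, V.~Roulet, K.~Pillutla, and Z.~Harchaoui. Distributionally robust optimization with bias and variance reduction. arXiv:2310.13863, 2023.
\bibitem[Mehta et~al.(2024)]{drago} R.~Mehta, J.~Diakonikolas, and Z.~Harchaoui. Drago: Primal-dual coupled variance reduction for faster distributionally robust optimization. \emph{NeurIPS}, 2024.
\bibitem[Mehta et~al.(2025)]{duallinear} R.~Mehta, J.~Diakonikolas, and Z.~Harchaoui. Efficient methods for min-max optimization with dual-linear coupling. arXiv:2507.06328, 2025.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nesterov(2018)]{nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem[Rockafellar and Uryasev(2000)]{ru} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2000.
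\bibitem[Woodworth and Srebro(2016)]{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\end{thebibliography}

\clearpage
\appendix
\part*{Appendix}
Appendix~\ref{app:notation} lists the notation. Appendix~\ref{app:objective} shows that halving the suboptimality requires finding $x_{T+1}$, and Appendix~\ref{app:query} shows that $N$ calls rarely find it. Appendix~\ref{app:upper} proves the upper bound and the corollaries. Appendix~\ref{app:convex} records the facts about Moreau envelopes that we use.

\section{Summary of Notation}\label{app:notation}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Description}\\
\midrule
$P$, $m$, $\alpha$& Indices of small weight, their number, and their weight under $q^0$.\\
$U$, $k$, $\beta$& Indices of large weight, their number, and their weight under $q^0$.\\
$T$, $s$, $N$& Number of levels, channels per level, and budget of calls.\\
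$j(c)$, $i_c$, $\omega_c$& Level, sensor index, and secret of channel $c$.\\
$x_j$, $z_c$; $y_i$& Hidden linear functionals of $w$; public linear functionals of $w$.\\
$V$, $D$& Number of hidden variables, and size of the block that hides each.\\
$\Gamma$, $A_i$, $B_i$, $W$& Gate, sensor, relay and wall functions.\\
$H$, $H'$& Scales of the sensor and relay functions.\\
$K$, $\theta$, $\xi$& Width of the wall, its threshold, and the coefficient of $\norm w$.\\
\bottomrule
\end{tabular}
\end{center}

\section{Properties of the Objective}\label{app:objective}
We first record the consequences of $\tau\ge500T$. Since $\sqrt k\ge(500T)^2$,
\begin{align}
 1\le\frac{\sqrt k}{64T^2}\le s\le\frac{\sqrt k}{32T^2},\qquad K\le\sqrt k\le m,\qquad T^4s^2+Ts\le k,\qquad T\le N. \label{eq:sizes}
\end{align}
So the cells fit in $U$ and leave at least $Ts$ \emph{spare} indices. Since $\alpha\le\beta/(500T)$,
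\begin{align}
 H'\le\frac1{\beta s}\le H\le\frac2{\beta s},\qquad \alpha HTs\le\frac1{32}. \label{eq:H}
\end{align}
We also have $\alpha m\le1$ and $\beta k\le1$. Hence $\kappa\ge\kappa\beta\sqrt k\ge(500T)^4\ge2$, and $L\ge\kappa/(64T)$. Using $\nu=2592\,T/(\beta^2s\delta)$ and $\delta\ge n(500T)^2$, we get
\begin{align}
 \frac{6T}{\beta sL}\le\frac{24576\,T^4}{\kappa\beta\sqrt k}\le\frac1{32},\qquad\quad
 2\nu nTs\beta^2=\frac{5184\,nT^2}{\delta}\le\frac1{32}. \label{eq:errors}
\end{align}

\begin{lemma}\label{lem:valid}
Every loss in \eqref{eq:loss} is convex, $L$-smooth and $G$-Lipschitz.
\end{lemma}
\begin{proof}
The coefficient $V-t-|Z|$ in \eqref{eq:gate} is non-negative, so each $f_i$ is convex. Convexity and smoothness of $\ell_i$ follow from Lemma~\ref{lem:moreau}(a).

The linear part of each term in \eqref{eq:gate} has squared gradient norm at most $Ts\cdot s/s^2+T+1\le3T$. Since $V\xi\le1$, the gate is $3\sqrt T$-Lipschitz, and $3\sqrt T\le3/(\beta\sqrt s)$ because $\beta^2Ts\le\beta^2k\le1$. Next, $A_i$ is $1$-Lipschitz and $B_i$ is $2\sqrt s$-Lipschitz, so $HA_i$ and $H'B_i$ are $2/(\beta\sqrt s)$-Lipschitz. Finally, $\norm{\nabla\lambda_i}\le H\sqrt s\,(\alpha\sqrt m+1)\le4/(\beta\sqrt s)$. The three bounds sum to $G$, and the envelope preserves Lipschitz constants.
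\end{proof}

The constants $2\nu nq_i^0$ in \eqref{eq:loss} recenter the penalty at $q^0$. With $F_0:=\nu+\nu n\norm{q^0}^2$, completing the square gives
\begin{align}
 F_\sigma(w)=F_0+\max_{q\in\Pcal(\sigma)}\Big\{\sum_{i=1}^nq_i\big(\env f_i+\lambda_i\big)(w)-\nu n\norm{q-q^0}^2\Big\}+\frac\mu2\norm w^2. \label{eq:center}
\end{align}

\begin{lemma}\label{lem:low}
We have $F_\sigma(0)\le F_0$ and $F_\sigma(w^\star)\le F_0-3/8$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:center}, since $\env f_i\le f_i$ and $f_i(0)=\lambda_i(0)=0$.

For the second, let $w^\circ$ be the point at which all $x_j$, $z_c$ and $y_{i_c}$ equal $1$ and all other coordinates vanish. Then $\norm{w^\circ}^2\le3T+1\le4T$, so $\frac\mu2\norm{w^\circ}^2\le1/16$ and $(V+H)\xi\norm{w^\circ}\le1/32$. An admissible pair has $|Z|\le(t-1)s+s/2$, whence
\[
 \Gamma(w^\circ)\le-\tfrac12+V\xi\norm{w^\circ}.
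\]
For $i\in P$, the value $(A_i-y_i)(w^\circ)$ is $0$ if $i$ is a sensor index, and $\xi\norm{w^\circ}$ otherwise. Since $\avg_K(y(w^\circ))\le Ts/K=\theta$, every relay function has $B_i(w^\circ)=\xi\norm{w^\circ}$. By \eqref{eq:H}, for every $i\in[n]$,
\[
 (f_i+\lambda_i)(w^\circ)\le-\tfrac12+(V+H)\xi\norm{w^\circ}+\alpha HTs\le-\tfrac7{16}.
\]
Now \eqref{eq:center} gives $F_\sigma(w^\circ)\le F_0-7/16+1/16$.
\end{proof}

\begin{lemma}\label{lem:high}
Suppose that the sensor indices $i_c$ are distinct. If $x_{T+1}(w)\le\xi\norm w$, then $F_\sigma(w)\ge F_0-1/8$.
\end{lemma}
\begin{proof}
Obtain $q$ from $q^0$ by exchanging the weights of the $Ts$ sensor indices with those of $Ts$ spare indices. Then $q\in\Pcal(\sigma)$, every sensor index and every live index has weight $\beta$, and \eqref{eq:errors} gives
\begin{align}
 \nu n\norm{q-q^0}^2\le2\nu nTs\beta^2\le1/32. \label{eq:penalty}
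\end{align}
We bound each $f_i$ below by an affine function $a_0+a_i$. Taking $t=T+1$ and all channels in \eqref{eq:gate} shows that $\Gamma\ge a_0:=\frac1s\sum_cz_c-\sum_{j\le T+1}x_j$. Define
\[
 a_i=\begin{cases}x_{j(c)}/(\beta s)&\text{if }i=i_c,\\ H'(y_{i_c}-z_c-\theta)&\text{if $i$ is a live index of $c$},\\ 0&\text{otherwise.}\end{cases}
\]
Then $f_i\ge a_0+a_i$, because $A_i,B_i\ge0$ and $H\ge1/(\beta s)$. Each level has $s$ channels and each channel has $s$ live indices, so
\[
 \sum_iq_ia_i=\sum_{j\le T}x_j+\frac1s\sum_c(y_{i_c}-z_c)-T\theta,\qquad
 \sum_iq_i\lambda_i=H\sum_{i\in P}(\alpha-q_i)y_i=-\frac1s\sum_cy_{i_c}.
\]
Adding $a_0$, we find that $\sum_iq_i(a_0+a_i+\lambda_i)=-x_{T+1}-1/32$.

By Lemma~\ref{lem:moreau}(b), replacing each $f_i$ by its envelope lowers this bound by at most
\[
 \frac1{2L}\sum_iq_i\norm{\nabla a_0+\nabla a_i}^2\le\frac1L\Big(\norm{\nabla a_0}^2+\sum_iq_i\norm{\nabla a_i}^2\Big)\le\frac1L\Big(3T+\frac T{\beta s}+\frac{2T}{\beta s}\Big)\le\frac1{32}.
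\]
The three terms come from the gate, the sensors and the relays, and the last step uses $\beta s\le1$ and \eqref{eq:errors}. Substituting $q$ into \eqref{eq:center} yields
\[
 F_\sigma(w)\ge F_0-\frac3{32}-\xi\norm w+\frac\mu2\norm w^2\ge F_0-\frac3{32}-\frac{\xi^2}{2\mu}\ge F_0-\frac18.\qedhere
\]
\end{proof}

For another bounded non-negative penalty, use the losses for $\nu=0$ and put $F_0=0$. Lemma~\ref{lem:low} is unchanged. So is Lemma~\ref{lem:high}, as soon as $\nu$ times the maximum of the penalty is at most $1/32$, since this takes the place of \eqref{eq:penalty}. The rest of the proof does not involve the penalty.

\section{Query Analysis of the Relay Instance}\label{app:query}
By Lemma~\ref{lem:moreau}(c), either type of call to $\ell_i$ can be answered from one call to the oracle
\begin{align}
 (i,w,\gamma)\ \longmapsto\ (p,f_i(p)),\qquad p=\prox_{\gamma f_i}(w). \label{eq:oracle}
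\end{align}
We therefore fix an algorithm that makes at most $N$ calls to \eqref{eq:oracle}. The argument has three steps.
\begin{enumerate}
\item We define a simulator that answers from the part of the instance revealed so far.
\item We show that, with high probability, all its answers are correct.
\item We show that, with high probability, it never reveals $x_{T+1}$.
\end{enumerate}
All probabilities in Steps 2 and 3 refer to the run of the algorithm against the simulator.

\subsection{Step 1: Define the simulator.}
The state is an admissible pair $(t,Z)$ in which $Z$ contains every channel of level below $t$. We call $t$ the \emph{stage}, and we start from $(1,\emptyset)$. The variables $x_1,\dots,x_t$ and $(z_c)_{c\in Z}$ are \emph{revealed}. The simulator may read their addresses, and it may read $\omega_c$ for $c\in Z$.

The \emph{visible} function $\tilde f_i$ is obtained from $f_i$ by deleting terms from the maxima:
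\begin{itemize}
\item in \eqref{eq:gate}, keep only the admissible pairs $(t',Z')$ with $t'\le t$ and $Z'\subseteq Z$;
\item in \eqref{eq:sensor}, keep $\xi\norm w$ and the terms with $c\in Z$ and $j(c)\le t$;
\item in \eqref{eq:relay}, keep only $W$ if $c\notin Z$.
\end{itemize}
Thus $\tilde f_i$ is convex, satisfies $\tilde f_i\le f_i$, and depends only on what the simulator may read.

The secret of a channel $c\notin Z$ is accessed only through \emph{tests}. A test asks whether $\omega_c$ lies in a given set, and its \emph{mass} is the prior probability of that set. If the answer is yes, then $c$ is \emph{found}. An \emph{update} first adds the found channels to $Z$. Then, while $(t,Z)$ is not admissible, it adds all channels of level $t$ to $Z$ and increases $t$ by one. This terminates because $(T+1,Z)$ is always admissible.

A call $(i,w,\gamma)$ is processed as follows.
\begin{enumerate}
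\item[(i)] If $i\in P$, run a \emph{round}: test $\{i_c=i\}$ for every $c\notin Z$ of level $t$, and update. Repeat until a round leaves $t$ unchanged.
\item[(ii)] If $i$ is in a cell of a channel $c\notin Z$, compute $p=\prox_{\gamma\tilde f_i}(w)$. Test whether $i$ is live and $y_{i_c}(p)>\avg_K(y(p))$, as one joint event, and update.
\item[(iii)] Using the resulting state, return $p=\prox_{\gamma\tilde f_i}(w)$ and $\tilde f_i(p)$.
\end{enumerate}

\subsection{Step 2: Show that the simulated answers are correct.}
Call a point $p$ \emph{quiet} if every currently unrevealed hidden variable has absolute value at most $\xi\norm p$ at $p$. Let $\mathcal E$ be the event that each point returned in (iii), and the output $\hat w$, is quiet when it is produced.

\begin{lemma}\label{lem:faithful}
We have $\Prob(\mathcal E)\ge0.99$. On $\mathcal E$, the simulated run coincides with the run against the true oracle \eqref{eq:oracle}.
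\end{lemma}
\begin{proof}
The address of an unrevealed variable has not been read, so it is uniform on $[D]$ given the run so far. At most $s/\xi^2$ coordinates of a point $p$ exceed $\xi\norm p/\sqrt s$ in absolute value. A union bound gives $\Prob(\mathcal E^c)\le(N+1)Vs/(\xi^2D)\le0.01$.

Now let $p$ be a quiet point returned in state $(t,Z)$. We claim that $f_i(p)=\tilde f_i(p)$, and we check each component.

\emph{Gate.} Let $(t',Z')$ be admissible, and consider $(\min\{t,t'\},Z'\cap Z)$. This pair is admissible: if $t'\le t$ because $(t',Z')$ is, and otherwise because $(t,Z)$ is. It is also visible. Passing to it removes only unrevealed variables. Each removal lowers the linear part by at most $\xi\norm p$ and raises the norm term by $\xi\norm p$. So the maximum in \eqref{eq:gate} is attained by a visible pair.

\emph{Sensor.} After (i), every channel with $i_c=i$ and $j(c)\le t$ lies in $Z$. Each deleted term is therefore some $x_j(p)$ with $j>t$, and is at most $\xi\norm p$.

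\emph{Relay.} A term is deleted only if $i$ is live and $c\notin Z$. In that case the test in (ii) failed, the state did not change, and the tested point was $p$. Hence
\[
 y_{i_c}(p)-z_c(p)-\theta\le\avg_K(y(p))+\xi\norm p-\theta\le W(p).
\]

This proves the claim. The point $p$ minimizes $\tilde f_i+\frac1{2\gamma}\norm{\cdot-w}^2$, and $f_i\ge\tilde f_i$ with equality at $p$. So $p=\prox_{\gamma f_i}(w)$, and the answer is correct. Induction over the calls completes the proof.
\end{proof}

\subsection{Step 3: Bound the progress of the simulator.}
A test of $c$ is \emph{early} if it is made at a stage $t<j(c)$. Only tests of type (ii) can be early. Let $M_c$ be the total mass of the tests made on $c$, and let $M'_c$ be the total mass of the early ones.

\begin{lemma}\label{lem:tests}
For each channel, $\Prob(c\text{ is found})\le2\,\E M_c$ and $\Prob(c\text{ is found by an early test})\le2\,\E M'_c$.
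\end{lemma}
\begin{proof}
Condition on all randomness other than $\omega_c$. Run the simulation with every test of $c$ forced to fail, and stop when $c$ enters $Z$ or the algorithm halts. This run never reads $\omega_c$. It therefore produces a fixed list of tests of $c$, with masses $\pi_1,\dots,\pi_R$ and partial sums $S_r=\pi_1+\dots+\pi_r$.

The actual run follows this list until the first success. So $c$ is found with probability at most $\min\{1,S_R\}$, and test $r$ is made with probability at least $\max\{1-S_{r-1},0\}$. It follows that
\[
 \E M_c\ge\sum_{r=1}^R\pi_r\max\{1-S_{r-1},0\}\ge\int_0^{S_R}\max\{1-a,0\}\,da\ge\tfrac12\min\{1,S_R\}.
\]
The early tests form a prefix of the list, so the same argument applies to them. Averaging over the conditioning proves both bounds.
\end{proof}

\begin{lemma}\label{lem:slow}
The simulator reaches stage $T+1$ with probability at most $0.06$.
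\end{lemma}
\begin{proof}
There are at most $N+T\le2N$ rounds of type (i), and each has total mass at most $s/m$. There are at most $N$ tests of type (ii). Fewer than $K$ entries of a vector can exceed the mean of its $K$ largest entries, so each such test has mass at most $T^{-3}K/m=32s/(Tm)$.

Let $X$ be the number of channels found, and $X'$ the number found by early tests. By Lemma~\ref{lem:tests} and $N\le10^{-4}mT$,
\[
 \E X'\le\frac{64Ns}{Tm}\le0.0064\,s,\qquad \E X\le\frac{4Ns}m+\frac{64Ns}{Tm}\le0.0068\,Ts.
\]
By Markov's inequality, $X'\le s/4$ and $X\le Ts/4$ both hold except with probability $0.0256+0.0272<0.06$.

Suppose that both hold, and consider the moment at which the stage leaves a value $t$, just before level $t$ is added to $Z$. More than $s/2$ channels of $Z$ have level at least $t$, and all of them were found by tests. Those of level above $t$ were found early, so there are at most $s/4$ of them. Hence more than $s/4$ channels of level $t$ were found. This cannot happen for every $t\in[T]$, because $X\le Ts/4$.
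\end{proof}

\subsection{Proof of Main Result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every realization of the construction is a valid instance by Lemma~\ref{lem:valid}. By \eqref{eq:sizes}, two sensor indices coincide with probability at most $(Ts)^2/(2m)\le1/2048$. Together with Lemmas~\ref{lem:faithful} and~\ref{lem:slow}, this shows that with probability at least $7/8$ the sensor indices are distinct, $\mathcal E$ holds, and $x_{T+1}$ is never revealed. On that event the output of the true run satisfies $x_{T+1}(\hat w)\le\xi\norm{\hat w}$, and Lemma~\ref{lem:high} applies.

By averaging, there is a fixed instance with distinct sensor indices on which
\[
 \Prob\big(F_\sigma(\hat w)\ge F_0-1/8\big)\ge7/8,
\]
where the probability is over the algorithm's seed. Let $\Delta=F_0-F_\sigma(w^\star)$. Lemma~\ref{lem:low} gives $\Delta\ge3/8$ and $\Delta\ge F_\sigma(0)-F_\sigma(w^\star)$. Therefore
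\[
 \E F_\sigma(\hat w)-F_\sigma(w^\star)\ge\frac78\Big(\Delta-\frac18\Big)\ge\frac7{12}\Delta>\frac12\big(F_\sigma(0)-F_\sigma(w^\star)\big).
\]
So \eqref{eq:halve} fails with budget $N$. Since $T\ge\tau/1000$, we conclude that $N_\sigma(\kappa,\delta)\ge N+1>10^{-4}mT\ge10^{-7}m\tau$.

For the second statement, let $r=\norm{\hat w-w^\star}$. The first term of \eqref{eq:obj} is $G$-Lipschitz, so $\norm{w^\star}\le G/\mu$ and $F_\sigma(\hat w)-F_\sigma(w^\star)\le2Gr+\mu r^2/2$. The left side is at least $1/4$ with probability at least $7/8$. As $\mu\le1\le G$, this forces $r\ge1/(10G)\ge\mu\norm{w^\star}/(10G^2)$. Now use $\mu\ge1/(32n)$ and $G\le9/\beta\le9n$. Finally, $w^\star\neq0$ because $F_\sigma(0)\ge F_0-1/8$ by Lemma~\ref{lem:high}.
\end{proof}

\section{The Upper Bound and the Corollaries}\label{app:upper}
We use the following guarantee for Katyusha$^{\rm ns}$ \citep[Sec.~4]{katyusha}. Let $\Phi$ be the mean of $n$ convex $L'$-smooth functions, with a minimizer $\zeta^\star$. From a starting point $\zeta_0$, and with $O(nS)$ component gradients, the method returns $\hat\zeta$ such that
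\begin{align}
 \E\Phi(\hat\zeta)-\Phi(\zeta^\star)=O\Big(\frac{\Phi(\zeta_0)-\Phi(\zeta^\star)}{S^2}+\frac{L'\norm{\zeta_0-\zeta^\star}^2}{nS^2}\Big). \label{eq:katyusha}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\psi(a)=\max_{0\le r\le\kappa_\sigma}\{ra-\nu(r-1)^2\}$. This function is convex, and $\psi'$ is $1/(2\nu)$-Lipschitz with range $[0,\kappa_\sigma]$. For the CVaR, $\Pcal(\sigma)=\{q:0\le nq_i\le\kappa_\sigma,\ \sum_iq_i=1\}$. Dualizing the equality constraint gives $F_\sigma(w)=\min_{a\in\R}\Phi(w,a)$, where
\[
 \Phi(w,a)=\frac1n\sum_{i=1}^n\Big[Ga+\psi\big(\ell_i(w)-Ga\big)+\frac\mu2\norm w^2\Big].
\]
Each summand is convex in $(w,a)$, and it is $L'$-smooth with $L'=\mu+\kappa_\sigma L+G^2/\nu\le\mu(\kappa\kappa_\sigma+\delta)$.

Since $\kappa_\sigma>1$, the number $h(l)=\min\{h:\frac1n\sum_i\psi'(l_i-h)\le1\}$ is well defined, and $a(w)=h(\ell(w))/G$ minimizes $\Phi(w,\cdot)$. The map $h$ is non-decreasing in each coordinate and commutes with adding a constant to all coordinates. It is thus $1$-Lipschitz in the sup norm, and $a(\cdot)$ is $1$-Lipschitz.

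Compute $\zeta_0=(0,a(0))$ with $n$ calls, and let $\zeta^\star=(w^\star,a(w^\star))$. Then $\Phi(\zeta_0)-\Phi(\zeta^\star)=F_\sigma(0)-F_\sigma(w^\star)$, and strong convexity gives
\[
 \norm{\zeta_0-\zeta^\star}^2\le2\norm{w^\star}^2\le\frac4\mu\big(F_\sigma(0)-F_\sigma(w^\star)\big).
\]
Since $F_\sigma(w)\le\Phi(w,a)$, the bound \eqref{eq:katyusha} yields \eqref{eq:halve} with $S=O(1+\sqrt{L'/(n\mu)})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cvar}]
Take $C=500^4$ and apply Theorem~\ref{thm:main} with $m=n-k\ge n/2$. Then $\alpha=0$, $\beta=1/k$, and
\[
 \tau=\min\big\{(\kappa^2/k)^{1/8},\ k^{1/4},\ \sqrt{\delta/n}\big\}.
\]
The middle term is redundant when $\kappa\le k^{3/2}$, which proves (a).

In (b), the inequality $\kappa n/k\le n(\kappa^2/k)^{1/4}$ implies $\kappa\le k^{3/2}$, so $\tau=\sqrt{\delta/n}\ge500$. Proposition~\ref{prop:upper} gives the matching upper bound.

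In (c) we have $\kappa\kappa_\sigma\le n$. If $\delta=O(n)$, then Proposition~\ref{prop:upper} gives $N_\sigma=O(n)$. Otherwise $\tau$ is unbounded along the sequence, and so is $N_\sigma/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extremile}]
Let $\rho=(\kappa^2/n)^{1/(8b-7)}$ and $k=m=\lfloor n/\rho\rfloor$. For $C_b$ large we have $2\le\rho\le n$, so $k+m\le n$ and $k\ge n/(2\rho)$. Moreover, $\beta\ge1/n$ and $\alpha=(m/n)^{b-1}/n$. Using $\rho^{8b-7}=\kappa^2/n\le n$, we obtain
\[
 \frac\beta\alpha\ge\rho^{b-1},\qquad \kappa\beta\sqrt k\ge\frac{\kappa}{\sqrt{2n\rho}}=\frac{\rho^{4(b-1)}}{\sqrt2},\qquad k\ge\frac{\rho^{8(b-1)}}2.
\]
Thus $\tau\ge\rho^{b-1}/2$, which exceeds $500$ for $C_b$ large. Theorem~\ref{thm:main} gives $N_\sigma=\Omega(n\rho^{b-2})$.
\end{proof}

\section{Technical Results on Moreau Envelopes}\label{app:convex}
\begin{lemma}\label{lem:moreau}
Let $f:\R^d\to\R$ be convex and $\env f(w)=\min_p\{f(p)+\frac L2\norm{w-p}^2\}$.
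\begin{enumerate}
\item[(a)] The function $\env f$ is convex and $L$-smooth, satisfies $\env f\le f$, and inherits any Lipschitz constant of $f$.
\item[(b)] If $f\ge a$ for an affine function $a$, then $\env f\ge a-\norm{\nabla a}^2/(2L)$.
\item[(c)] For $p=\prox_{f/L}(w)$, we have $\env f(w)=f(p)+\frac L2\norm{w-p}^2$ and $\nabla\env f(w)=L(w-p)$. For an affine $\lambda$ and $\eta>0$, put $w'=w-\eta\nabla\lambda$ and $\gamma=\eta+1/L$. Then
\[
 \prox_{\eta(\env f+\lambda)}(w)=w'+\frac\eta\gamma\big(\prox_{\gamma f}(w')-w'\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) and the first sentence of (c) are standard \citep[Ch.~12]{bc}. For (b), note that $\env f\ge\env a=a-\norm{\nabla a}^2/(2L)$. For the last formula, the proximal point is the $r$-component of the minimizer of $f(p)+\frac L2\norm{r-p}^2+\frac1{2\eta}\norm{r-w'}^2$ over $(p,r)$. Minimizing over $r$ gives $r=w'+(\eta/\gamma)(p-w')$ and leaves $f(p)+\frac1{2\gamma}\norm{p-w'}^2$, which is minimized at $p=\prox_{\gamma f}(w')$.
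\end{proof}

\end{document}
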